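# Tight bounds on the decay of orthogonal subsets of balls in $G$-variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lower bounds on rates of variable-basis approximation can be derived from orthogonal sets that are "not quickly vanishing" with respect to an exponent $p$. We ask how much of this exponent is a property of the approximation problem and how much depends on the particular inner product. Under any equivalent Hilbert norm the exponent remains at least $p/2$ when $p\ge4$, and at least $p(p+4)/(3p+4)$ when $p\le4$. Both values are attained by norms arbitrarily close to the original one. For bases with polynomial covering numbers and rate $n^{-\alpha}$, the best exponent takes exactly the values in $[1/\alpha,\,1/(\alpha-1/2)]$. For Heaviside perceptrons on $[0,1]^d$ it equals $2d$, and a change of the input density can reduce it to $2$ without changing the exponent of approximation.

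**Keywords:** variable-basis approximation, orthogonal sets, equivalent norms, covering numbers, perceptron networks.

# 1 Introduction

By a theorem of Maurey [14], Jones [7] and Barron [1], elements of the convex hull of a bounded subset $G$ of a Hilbert space can be approximated by $n$ terms with error $\mathcal O(n^{-1/2})$. A standard way to limit improvements of this rate, used by Makovoz [11], is to find many long, orthogonal or nearly orthogonal vectors in the hull.

Kůrková and Sanguineti [8] (see also [9], [10]) turned this into a general criterion. Suppose that $G$ has polynomial covering numbers, and that a ball in $G$-variation contains an orthogonal set with at least $k^p$ elements of norm at least $1/k$, for every $k$. Then the exponent of approximation is at most $1/2+1/p$. For perceptrons with $d$ inputs they verified the hypothesis with $p=d$. Siegel and Xu [17] later obtained the sharp exponent $1/2+1/(2d)$, using finite families that are nearly orthogonal for an auxiliary weight on the Euclidean ball.

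The conclusion of the criterion is unaffected when the norm is replaced by an equivalent one, and so is the hypothesis on covering numbers. Orthogonality, however, is destroyed. *How large an orthogonal set must survive such a change, and how large a one is forced by a slow rate alone?* These questions do not seem to have been considered. Selection theorems such as those in [4], [19] give almost orthogonal subsystems, but do not control the variation needed to make them exactly orthogonal.

We answer both questions. The exponent that survives every equivalent Hilbert renorming is exactly
$$p^*=\max\Big\{\frac p2,\ \frac{p(p+4)}{3p+4}\Big\}.\tag{1.1}$$
The two expressions come from different orthogonalization procedures, and they cross at $p=4$. A rate $n^{-\alpha}$ forces the exponent $1/\alpha$ and no more. For perceptrons on the cube we construct an infinite, exactly orthogonal set with the optimal exponent $2d$.

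Section 2 fixes notation and recalls known bounds. Section 3 collects the lemmas. The general theorems are proved in Section 4, and perceptrons are treated in Section 5.

# 2 Rates of approximation and orthogonal capacity

Let $G$ be a bounded subset of a real Hilbert space $(X,\|.\|)$. The *$G$-variation* $\|.\|_G$ is the Minkowski functional of $K_G=cl\,conv(G\cup-G)$. Let $conv_n$ denote convex combinations of $n$ elements, and set
$$\delta_n(G)=\sup_{f\in K_G}\|f-conv_n(G\cup-G)\|.$$
We write $\lesssim$ and $\asymp$ for inequalities and equalities up to constant factors, and $\lessapprox$ for inequalities up to a factor $C(\log k)^C$. For a matrix, $\|.\|$ is the operator norm, $\|.\|_F$ the Frobenius norm and $s_r$ the $r$-th largest singular value.

For real $p>0$, a set is *not quickly vanishing with respect to $p$* if for every positive integer $k$ it has at least $k^p$ elements of norm at least $1/k$ [9]. We say that $G$ has *property $(O_p)$* if some ball in $G$-variation contains an orthogonal set of this kind. After ordering and rescaling, this means that there is an orthogonal sequence $(h_j)$ with
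$$\|h_j\|\gtrsim1,\qquad \|h_j\|_G\lesssim j^{1/p}.$$
The *orthogonal capacity* $cap(G)$ is the supremum of such $p$.

Let $o_k(G)$ be the supremum of those $a$ for which $K_G$ contains $k$ orthogonal vectors of norm $a$. Property $(O_p)$ gives $o_k(G)\gtrsim k^{-1/p}$. Hence $o_k(G)\lessapprox k^{-\gamma}$ implies $cap(G)\le1/\gamma$.

The first result below is [8, Theorem 4.2]. It is stated there for integer $p$, but the proof does not use this restriction.

**Theorem 2.1** *Let $G$ have property $(O_p)$ and $\varepsilon$-covering numbers bounded by a polynomial in $1/\varepsilon$. If $\delta_n(G)\lesssim n^{-\alpha}$, then $\alpha\le1/2+1/p$.*

The second is the stratified sampling bound of Makovoz [11].

**Theorem 2.2** *If $G\cup-G$ is covered by $n$ sets of diameter at most $\varepsilon$, then $\delta_{2n}(G)\le\varepsilon/\sqrt n$.*

# 3 Estimates for orthogonal subsets of balls in $G$-variation

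The first lemma selects a sequence whose Gram matrix is dominated by a diagonal matrix with entries tending to $1$. We use the barrier method of Batson, Spielman and Srivastava [2] (see [19] for column selection), with a barrier that converges after infinitely many steps.

**Lemma 3.1** *Let $v_1,v_2,\dots$ be unit vectors with $\|\sum x_jv_j\|^2\le\kappa\sum x_j^2$ for all finite sums. Let $\theta>0$, $\tau_l=l^{-\theta}$ and $m_l=\lceil4\kappa l/\tau_l^2\rceil$. Suppose that at step $l$ an orthogonal projection $P_l$ of rank at most $l$ is given, which may depend on earlier choices. Then one can successively choose $u_l\in\{v_1,\dots,v_{m_l}\}$ so that $\|P_lu_l\|\le\tau_l$ and, for every $n$,*
$$(\langle u_i,u_j\rangle)_{i,j\le n}\preceq diag(1+C\tau_l)_{l\le n},$$
*where $C>0$ depends only on $\theta$.*

**Proof.** Set $b_0=1$ and $b_l=b_{l-1}+\tau_l/l$. The limit $b_\infty$ satisfies $b_\infty-b_l\le\tau_l/\theta$. For a positive operator $S$ of finite rank with eigenvalues $\lambda_i<b$, let
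$$\Phi(S,b)=\sum_i\Big(\frac1{b-\lambda_i}-\frac1b\Big).$$
This is nonincreasing and convex in $b$. Put $1/w_l=1/b_l+2\tau_l$ and $S_l=\sum_{j\le l}w_j\,u_j\otimes u_j$. Starting from $S_0=0$, we maintain
$$\|S_l\|<b_l,\qquad \Phi(S_l,b_l)\le\sum_{j\le l}1/\tau_j\le l/\tau_l.$$

At step $l$, let $R=(b_lI-S_{l-1})^{-1}$, $N_1=R-b_l^{-1}I$ and $N_2=R^2-b_l^{-2}I$. Every positive $N$ of finite rank satisfies $\sum_j\langle Nv_j,v_j\rangle\le\kappa\,tr\,N$. By Markov's inequality, some $u_l\in\{v_1,\dots,v_{m_l}\}$ therefore satisfies
$$\langle Nu_l,u_l\rangle\le(\tau_l^2/l)\,tr\,N\qquad\text{for }N=P_l,\ N_1,\ N_2.$$
In particular, $\|P_lu_l\|\le\tau_l$. As $tr\,N_1=\Phi(S_{l-1},b_l)\le l/\tau_l$, we also have $1/w_l-\langle Ru_l,u_l\rangle\ge\tau_l$. Hence $\|S_l\|<b_l$, and the Sherman–Morrison formula gives
$$\Phi(S_l,b_l)=\Phi(S_{l-1},b_l)+\frac{\langle R^2u_l,u_l\rangle}{1/w_l-\langle Ru_l,u_l\rangle}\le\Phi(S_{l-1},b_l)+\frac{\tau_l}{l}tr\,N_2+\frac1{\tau_l}.$$
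Since $\partial_b\Phi(S_{l-1},b_l)=-tr\,N_2$, convexity bounds the sum of the first two terms on the right by $\Phi(S_{l-1},b_{l-1})$. This completes the induction.

Finally, $\|S_n\|\le b_\infty$ means that the Gram matrix is dominated by $diag(b_\infty/w_l)$, and $b_\infty/w_l\le1+(1/\theta+2b_\infty)\tau_l$. □

The remaining lemmas serve to exclude large orthogonal sets. The next one is the averaging argument used for widths in [1], [9].

**Lemma 3.2** *Let $T$ be an operator from $X$ to a Hilbert space, of rank at most $r$ and norm at most $L$. If $\|f\|\le\|Tf\|+\eta$ on $K_G$, then $o_k(G)\le2\eta$ for $k\ge4L^2r$.*

**Proof.** If $f_1,\dots,f_k\in K_G$ are orthogonal and of norm $a$, then $\sum\|Tf_i\|^2\le a^2L^2r$. So $\|Tf_i\|\le a/2$ for some $i$. □

**Lemma 3.3** *Let $q\ge40$, let $W$ be a $q\times q$ matrix with independent standard Gaussian entries, and let $B$ be a fixed matrix. The probability that $W+B$ is within Frobenius distance $q/6$ of a matrix of rank at most $q/32$ is at most $e^{-q^2/72}$.*

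**Proof.** Let $g(W)$ be the distance from $W+B$ to such matrices, and let $W'$ be an independent copy of $W$. Then $g(W)+g(W')$ is at least the distance from $W-W'$ to the matrices of rank at most $q/16$. That distance is at least
$$\|W-W'\|_F-\sqrt{q/16}\,\|W-W'\|.$$
From $\mathbb E\|W\|_F\ge q-1$ and $\mathbb E\|W\|\le2\sqrt q$ we get $\mathbb Eg\ge(q/2-1)/\sqrt2\ge q/3$. As $g$ is $1$-Lipschitz, Gaussian concentration gives the bound. □

We next use the Vapnik–Chervonenkis inequality for relative deviations [3, Theorem 5.1]. Let $\hat\nu$ be the empirical measure of $n$ independent points with law $\nu$. Suppose that a class of sets cuts at most $\Pi$ subsets from any $2n$ points. The inequality implies that, with probability at least $1-2\delta$, for all sets $S$ in the class each of $\nu(S)$, $\hat\nu(S)$ is at most twice the other plus $4\log(4\Pi/\delta)/n$.

Write $\|.\|_\nu$ for the norm of $\mathcal L_2(\nu)$, and put $\zeta_n=(n^{-1}\log^3n)^{1/2}$. Estimates of the following kind are known [15], [18]. We include a proof by the margin argument of [16].

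**Lemma 3.4** *Let $n\ge2$. Let $\mathcal H$ be either a set of at most $n^c$ measurable functions with values in $[-1,1]$, or the set of characteristic functions of half-spaces of $\mathbb R^d$. With positive probability, all $f\in conv(\mathcal H\cup-\mathcal H)$ satisfy*
$$\|f\|_\nu\lesssim\|f\|_{\hat\nu}+\zeta_n,\qquad\|f\|_{\hat\nu}\lesssim\|f\|_\nu+\zeta_n,$$
*with constants depending only on $c$ or $d$.*

**Proof.** For each power of two $\lambda\in[1/n,1]$, let $N=\lceil8\lambda^{-2}\log(2n)\rceil$. Consider the sets $\{|g|>\lambda\}$, where $g$ is an average of $N$ elements of $\mathcal H\cup-\mathcal H$. Since $\mathcal H$ has polynomially many restrictions to $2n$ points, this class has $\log\Pi\lesssim\lambda^{-2}\log^2n$. With $\delta=1/(4n)$, the inequality above holds for all $\lambda$ at once with probability at least $1/2$.

Given $f$, draw the $N$ terms of $g$ independently according to the coefficients of $f$. By Hoeffding's inequality, at each point $|f-g|\ge\lambda/2$ has probability at most $1/n$. Averaging over $g$, we obtain for $\{\mu,\mu'\}=\{\nu,\hat\nu\}$
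$$\mu(|f|>2\lambda)\le2\mu'(|f|>\lambda/2)+\mathcal O(\lambda^{-2}n^{-1}\log^2n).$$
Multiply by $\lambda^2$ and sum over $\lambda$. □

The last lemma combines such samples at all scales.

**Lemma 3.5** *Let $G$ be a uniformly bounded set of measurable functions and $\nu_1,\mu_1,\mu_2,\dots$ be probability measures. Set $\nu_{l+1}=\nu_l+l^{-2}\mu_l$ and $\mu=\lim\nu_l$. Let $Q_l$ be an orthogonal projection in $\mathcal L_2(\mu_l)$ of rank at most $2^l$, and let $\eta_l\asymp l^c2^{-\gamma l}$ with $\gamma>0$. Suppose that for large $l$ and all $f\in conv(G\cup-G)$,*
$$\|f\|_{\nu_l}\lesssim\|Q_lf\|_{\mu_l}+\eta_l,\qquad\|f\|_{\mu_l}\lesssim\|f\|_{\nu_l}+\eta_l.\tag{3.1}$$
*Then in $\mathcal L_2(\mu)$ we have $\|f\|_\mu\lesssim\|Q_lf\|_{\mu_l}+\eta_l$ on $K_G$, and $o_k(G)\lessapprox k^{-\gamma}$.*

**Proof.** The second inequality in (3.1) gives
$$\|f\|^2_{\nu_{j+1}}\le(1+Cj^{-2})\|f\|_{\nu_j}^2+Cj^{-2}\eta_j^2.$$
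Iterating over $j\ge l$ yields $\|f\|_\mu\lesssim\|f\|_{\nu_l}+\eta_l$. With the first inequality in (3.1) this gives the first assertion, which extends to $K_G$ by continuity. As $\|Q_lf\|_{\mu_l}\le l\|f\|_\mu$ for all $f$, Lemma 3.2 gives $o_k(G)\lesssim\eta_l$ whenever $k\ge Cl^22^l$. □

# 4 Tight bounds on orthogonal capacity

An equivalent norm changes neither $G$-variation nor the order of $\delta_n(G)$. We first show that the exponent $p^*$ of (1.1) always survives. With $\beta=1/p$,
$$\frac1{p^*}=\min\Big\{2\beta,\ \frac{\beta(4\beta+3)}{4\beta+1}\Big\}.$$

**Theorem 4.1** *If $G$ has property $(O_p)$, then it has property $(O_{p^*})$ with respect to every equivalent Hilbert norm.*

**Proof.** We work in the new norm. Normalizing the given sequence, we obtain unit vectors $v_j$ and a constant $\kappa\ge1$ with
$$\kappa^{-1}\sum x_j^2\le\Big\|\sum x_jv_j\Big\|^2\le\kappa\sum x_j^2,\qquad\|v_j\|_G\lesssim j^\beta.$$
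So if $f$ is a combination of at most $l$ of the vectors $v_1,\dots,v_m$, then
$$\|f\|_G\lesssim m^\beta\sqrt l\,\|f\|.\tag{4.1}$$

*First construction.* Given $u_1,\dots,u_{l-1}$, let $P$ be the projection onto their span and $m=\lceil4\kappa l^2\rceil$. Since $\sum_j\|Pv_j\|^2\le\kappa l$, some $u_l\in\{v_1,\dots,v_m\}$ has $\|Pu_l\|^2\le1/(4l)$. The vectors $h_l=u_l-Pu_l$ are orthogonal and have norm at least $1/2$. By (4.1), $\|h_l\|_G\lesssim l^{2\beta}$.

*Second construction.* Here the corrections are made with vectors of small index, whose variation is lower. Apply Lemma 3.1 with $\theta=1/(4\beta+1)$ and the following projections. At step $l$ choose a unit vector $z_l\in span\{v_1,\dots,v_{2l}\}$ orthogonal to $z_j$ and $u_j$ for all $j<l$. Let $P_l$ project onto $span\{z_1,\dots,z_l\}$.

Then $u_l'=u_l-P_lu_l$ is the projection of $u_l$ onto the orthogonal complement of the whole sequence $(z_j)$. So the Gram matrix $\Gamma$ of $(u'_l)$ is dominated by that of $(u_l)$. Put $D=diag(1+2C\tau_l)$. All leading sections of $D-\Gamma$ are positive definite, so it has a Cholesky factorization $YY^T$ with $Y$ lower triangular. As in Schur's extension of a system to an orthogonal one, set
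$$h_l=u'_l+\sum_{j\le l}Y_{lj}z_j.$$
The Gram matrix of $(h_l)$ is $\Gamma+YY^T=D$, so these vectors are orthogonal and have norm at least $1$. Moreover,
$$\sum_jY_{lj}^2=2C\tau_l+\|P_lu_l\|^2\lesssim\tau_l.$$
Thus $h_l-u_l$ has norm $\mathcal O(\sqrt{\tau_l})$, and it lies in $span\{v_1,\dots,v_{2l}\}$. By (4.1),
$$\|h_l\|_G\lesssim l^{\beta(1+2\theta)}+l^{\beta+(1-\theta)/2}.$$
Both exponents equal $\beta(4\beta+3)/(4\beta+1)$. □

The next theorem shows that no construction gives a better exponent. The general scheme of playing a net against a small-ball estimate goes back to Gluskin [5]. Here the net has to be taken modulo matrices of small rank, with a different accuracy at each scale.

**Theorem 4.2** *Let $p>0$, $0<\varepsilon\le1/2$ and $G=\{j^{-1/p}e_j:j\ge1\}\subset l_2$, so that $G$ has property $(O_p)$. There is a self-adjoint operator $A$ with $\|A-I\|\le\varepsilon$ such that, for the inner product $\langle Ax,y\rangle$,*
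$$o_k(G)\lessapprox k^{-1/p^*}\qquad\text{and}\qquad cap(G)=p^*.$$

**Proof.** Put $\beta=1/p$, $\omega=\min\{1+4\beta,\ 3/2+2\beta\}$ and $t=5+4\beta$. Split the coordinates into blocks $m\le j<2m$, where $m=1,2,4,\dots$. Let $A$ be block diagonal with blocks
$$A_m=I+\varepsilon'\,\frac{W_m+W_m^T}{\sqrt{2m}},$$
where the $W_m$ are independent standard Gaussian $m\times m$ matrices. Almost surely $\sup_m\|W_m\|/\sqrt m<\infty$. So we can fix $\varepsilon'>0$ such that the event $\mathcal E=\{\|A-I\|\le\varepsilon\}$ has positive probability.

Let $k$ be large, and consider matrices $F$ with $k$ columns, all in $K_G=\{x:\sum j^\beta|x_j|\le1\}$. The entries of the $m\times k$ block $F_m$ have absolute sum at most $km^{-\beta}$, and
$$\|F_m\|_F^2\le km^{-2\beta},\qquad s_r(F_m)^2\le(k/r)m^{-2\beta}.\tag{4.2}$$
Let $\mathcal M$ be the set of blocks with $m^{2\beta}\le k^{\omega+2}$, and $J=card\,\mathcal M\asymp\log k$. Then
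$$\sum_{m\notin\mathcal M}\|F_m\|_F^2\lesssim k^{-\omega-1}.\tag{4.3}$$
Define
$$\Psi(F)=\max_{m\in\mathcal M,\ 1\le r\le k}\ \Big(\frac rk\Big)^t\,\frac{s_r(F_m)^2}{\sqrt m}.$$

*Claim.* Let $\Lambda=(\log k)^{C_0}$ with $C_0$ sufficiently large. Almost surely on $\mathcal E$, for all large $k$, if $F^TAF$ is a multiple of the identity, then $\Psi(F)\le\Lambda k^{-\omega}$.

The claim is proved in Steps 1–3, where the implied constants do not depend on $C_0$.

*Step 1: classes.* Sort all $F$ with $\Psi(F)>\Lambda k^{-\omega}$ according to a maximizing block $n$, the corresponding index $r$, and the power of two $\sigma$ with
$$\sigma\le s_r(F_n)^2/\sqrt n<2\sigma.$$
There are at most $k^2$ classes. Fix one and put $\lambda=k/r$. Then
$$\sigma\ge\tfrac12\Lambda\lambda^tk^{-\omega}.\tag{4.4}$$
By (4.2), $\lambda^{1-t}\ge\Psi(F)\ge k^{-\omega}$. As $t-1\ge2\omega$, this gives $r\ge\sqrt k$.

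Let $q=\lfloor r/2\rfloor$ and $\rho=\lfloor q/(64J)\rfloor$, so that $r/(\rho+1)\lesssim J$. Bound $s_{\rho+1}(F_m)$ using the maximality of $(n,r)$ and also using (4.2). We find that, throughout the class, each $F_m$ with $m\in\mathcal M$ is the sum of a matrix of rank at most $\rho$ and a matrix of operator norm at most $y_m$. Here $y_m=0$ for $m\le\rho$, and otherwise
$$0<y_m^2\lessapprox\min\{\sigma\sqrt m,\ \lambda m^{-2\beta}\}.$$

*Step 2: a small net.* For $m\in\mathcal M$ with $m>\rho$, put
$$\epsilon_m=\frac{\varepsilon'\sigma q}{100Jy_m},\qquad N_m=\big\lceil(km^{-\beta}/\epsilon_m)^2\big\rceil.$$
By Maurey's argument [14], $F_m$ lies within Frobenius distance $\epsilon_m$ of an average of $N_m$ vertices of the $l_1$-ball of radius $km^{-\beta}$. There are at most $(2mk)^{N_m}$ such averages, and
$$N_m\lessapprox1+\lambda^3\min\Big\{\frac{m^{1/2-2\beta}}\sigma,\ \frac{m^{-4\beta}}{\sigma^2}\Big\}.$$

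If $\beta\ge1/4$, then $m>\rho$ shows that the first entry of the minimum is $\lessapprox r^{2-\omega}/\sigma$. By (4.4), this is $\lesssim r^2\lambda^{\omega-t}/\Lambda$.

If $\beta<1/4$, the first entry increases with $m$ and the second decreases. Their common value at the crossing is $\sigma^{-2/\omega}$. By (4.4) and $\omega\le2$, this is $\lesssim r^2\lambda^{2-t}/\Lambda$.

As $t\ge\max\{3+\omega,5\}$, in both cases $N_m\lessapprox1+r^2/\Lambda$. So for $C_0$ large, the class splits into $e^{o(r^2)}$ cells, uniformly over classes, such that $\|F_m-F'_m\|_F\le2\epsilon_m$ for all these $m$ whenever $F,F'$ share a cell. Choose a representative $F'$ in each nonempty cell. None of these choices depends on $A$.

For $F$ in the cell of $F'$, write
$$F_m'^TA_mF_m'-F_m^TA_mF_m=(F_m'-F_m)^TA_mF_m'+F_m^TA_m(F'_m-F_m).$$
On $\mathcal E$ this is a matrix of rank at most $2\rho$ plus one of Frobenius norm at most $6\epsilon_my_m$. The second summand is absent when $m\le\rho$. Summing over the blocks and using (4.3) and (4.4), we obtain
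$$F'^TAF'-F^TAF=L+Z,\qquad rank\,L\le q/32,\quad\|Z\|_F\le\varepsilon'\sigma q/6.\tag{4.5}$$

*Step 3: probability.* Divide each of the first $2q$ right singular vectors of $F'_n$ by its singular value. Let the first $q$ of them be the columns of $V_1$, and the others those of $V_2$. Then $V_1^TV_2=0$ and $\|V_i\|^2\le1/(\sigma\sqrt n)$. The $2q$ columns of $F'_nV_1$ and $F'_nV_2$ are orthonormal. Consequently
$$\frac{\sqrt n}{\varepsilon'}\,V_1^TF'^TAF'V_2=W+B,$$
where $W=(F_n'V_1)^T(W_n+W_n^T)(F_n'V_2)/\sqrt2$ is a standard Gaussian $q\times q$ matrix, and $B$ is independent of $W_n$.

Suppose that $\mathcal E$ holds and that $F^TAF$ is a multiple of the identity for some $F$ in the cell. Then $V_1^TF^TAFV_2=0$. By (4.5), $W+B$ is within $q/6$ of a matrix of rank at most $q/32$. By Lemma 3.3 this has probability at most $e^{-q^2/72}$. Since $r\ge\sqrt k$, the sum over all cells and classes is at most $k^2e^{-ck}$ with $c>0$. The Borel–Cantelli lemma proves the claim.

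*Step 4: conclusion.* Fix an outcome in $\mathcal E$ for which the claim holds, and let $F^TAF=a^2I$. Put $\rho_0=\lfloor k/(2J)\rfloor$. Some unit vector $x\in\mathbb R^k$ is orthogonal to the first $\rho_0$ right singular vectors of every $F_m$, $m\in\mathcal M$. By (4.2), (4.3) and the claim,
$$\tfrac23a^2\le\|Fx\|^2\le\sum_{m\in\mathcal M}s_{\rho_0+1}(F_m)^2+\mathcal O(k^{-\omega-1})\lessapprox\sup_{m\ge1}\min\{k^{-\omega}\sqrt m,\ m^{-2\beta}\}.$$
The supremum is at most $k^{-4\beta\omega/(1+4\beta)}=k^{-2/p^*}$. Hence $cap(G)\le p^*$, and Theorem 4.1 gives equality. □

We now assume only the rate of approximation and determine every capacity compatible with it. The use of Carathéodory's theorem in part (i) is familiar from quadrature [13].

**Theorem 4.3** *Let $\alpha>1/2$.*

*(i) If $G$ has polynomial covering numbers and $\delta_n(G)\asymp n^{-\alpha}$, then*
$$\frac1\alpha\le cap(G)\le\frac1{\alpha-1/2}.$$

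*(ii) Every $p$ in this interval is the capacity of some such $G$.*

**Proof.** (i) The upper bound is Theorem 2.1. For the lower bound, suppose that $h_1,\dots,h_{n-1}$ have been chosen. Take $f\in conv(G\cup-G)$ at distance at least $\delta_n(G)/2$ from $conv_n(G\cup-G)$. By Carathéodory's theorem in $\mathbb R^{n-1}$, some $f'\in conv_n(G\cup-G)$ has the same inner products with $h_1,\dots,h_{n-1}$ as $f$. Then $h_n=(f-f')/\|f-f'\|$ is orthogonal to them, and $\|h_n\|_G\le4/\delta_n(G)\lesssim n^\alpha$.

(ii) Put $\beta=\alpha-1/2$. Let $\nu_1$ be the uniform probability measure on $\{-1,1\}^{\mathbb N}$, let $r_j$ be the coordinate functions, and set $G_0=\{j^{-\beta}r_j\}$. We construct the measures of Lemma 3.5 inductively. Given $\nu_l$, let $n=2^l$. Apply Lemma 3.4 to $\nu_l$, normalized, and to $\{r_j:j\le n^{\alpha/\beta}\}$. Let $\mu_l$ be the resulting empirical measure and $Q_l$ the identity.

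For $f\in conv(G_0\cup-G_0)$, the terms with $j>n^{\alpha/\beta}$ contribute at most $n^{-\alpha}$ at every point. Let $f'$ be the sum of the other terms. The $r_j$ are orthonormal for $\nu_1\le\nu_l$. Splitting at any $q\ge1$, we see that the coefficients of $f'$ with respect to $(r_j)$ have absolute sum at most $\sqrt q\,\|f'\|_{\nu_l}+q^{-\beta}$.

By homogeneity, Lemma 3.4 holds for $f'$ with $\zeta_n$ multiplied by this quantity. Take $q=c\zeta_n^{-2}$, with $c$ so small that the term containing $\|f'\|_{\nu_l}$ can be absorbed. For large $l$ we obtain (3.1) with $\eta_l=\zeta_n^{2\alpha}\ge n^{-\alpha}$.

Now let $G=G_0\cup\{j^{-1/p}e_j\}$ in $\mathcal L_2(\mu)\oplus l_2$, and note that $\beta\le1/p\le\alpha$. This set has property $(O_p)$. Let $T$ be a large constant times the direct sum of $Q_l$ and the projection onto $e_1,\dots,e_{2^l}$. It has rank at most $2^{l+1}$ and norm $\mathcal O(l)$. By Lemma 3.5,
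$$\|f\|\le\|Tf\|+\mathcal O(\eta_l+2^{-l/p})\qquad\text{on }K_G.$$
Lemma 3.2 gives $o_k(G)\lessapprox k^{-1/p}$, so $cap(G)=p$.

All but $2n$ elements of $G$ have norm $\mathcal O(n^{-\beta})$. So the covering numbers are polynomial, and Theorem 2.2 gives $\delta_n(G)\lesssim n^{-\alpha}$. Conversely, an $n$-term approximant of $(2n)^{-1}\sum_{j\le2n}j^{-\beta}r_j$ omits at least $n$ of its terms. Its error is at least $\sqrt n\,(2n)^{-1-\beta}\asymp n^{-\alpha}$, already in $\mathcal L_2(\nu_1)$. □

# 5 Application to perceptron networks

Let $H_d$ be the set of characteristic functions of half-spaces, restricted to $[0,1]^d$. For every finite measure, Haussler's packing lemma ([6]; see [12, Chapter 5]) shows that $H_d$ is covered by $n$ balls of $\mathcal L_2$-radius $\mathcal O(n^{-1/(2d)})$. Apply Theorem 2.2, and apply Lemma 3.2 to the projection onto the span of the centres. This gives
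$$\delta_n(H_d)\lesssim n^{-1/2-1/(2d)},\qquad o_k(H_d)\lesssim k^{-1/(2d)}.\tag{5.1}$$

The trigonometric system in [8, Proposition 5.1] has exponent $d$. To reach $2d$ we use half-spaces that cut off a corner of the cube. Their traces on the cube are coordinatewise dilates of one simplex, so the Mellin transform diagonalizes their Gram kernel.

**Theorem 5.1** *In $\mathcal L_2([0,1]^d)$ with Lebesgue measure, $H_d$ has property $(O_{2d})$, and $cap(H_d)=2d$.*

**Proof.** By (5.1) it suffices to prove $(O_{2d})$. For $s\in\mathbb R^d$, let
$$\Delta_s=\Big\{x\in(0,\infty)^d:\sum e^{-s_i}x_i\le1\Big\},\qquad g_s=e^{-\sum s_i/2}\,1_{\Delta_s}.$$
For a real Schwartz function $a$, put $Ta=\int a(s)g_s\,ds$. If $a$ is supported in $[-5,0]^d$, then $Ta$ vanishes outside the cube and $\|Ta\|_{H_d}\lesssim\|a\|_1$.

The map $f\mapsto e^{\sum t_i/2}f(e^{t_1},\dots,e^{t_d})$ is an isometry of $\mathcal L_2((0,\infty)^d)$ onto $\mathcal L_2(\mathbb R^d)$. It sends $g_s$ to the translate $\psi(\cdot-s)$ of one integrable function $\psi$. With the bounded even function $M=|\hat\psi|$, we have
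$$\langle Ta,Ta'\rangle=(2\pi)^{-d}\int\hat a\,\overline{\hat a'}\,M^2.\tag{5.2}$$
Writing $S=\sum\xi_j$, Dirichlet's integral gives
$$\hat\psi(\xi)=\int_{\Delta_0}\prod_jx_j^{-1/2-i\xi_j}\,dx=\frac{\prod_j\Gamma(1/2-i\xi_j)}{\Gamma(1+d/2-iS)}.$$
Use $|\Gamma(\frac12+iy)|^2=\pi/\cosh\pi y$, $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$ and the recurrence for $\Gamma$. On $(0,\infty)^d$ this yields
$$M(\xi)^{-2}=(2\pi)^{1-d}P(S)\,\frac{\prod_j(1+e^{-2\pi\xi_j})}{1-(-1)^de^{-2\pi S}},$$
where $P$ is a monic polynomial of degree $d+1$ with nonnegative coefficients. Hence the functions $R^{-(d+1)/2}/M(R\xi)$ are bounded with all derivatives on $\pm[1,2]^d$, uniformly in $R\ge1$.

Choose a real even Schwartz function $\varphi$, with $\hat\varphi$ supported in $\pm(1,2)^d$, whose translates by $4\pi\mathbb Z^d$ are orthonormal. As in wavelet theory, $\hat\varphi$ is obtained from an even bump function positive on $[5/4,7/4]^d$: divide it by the square root of the $\frac12\mathbb Z^d$-periodization of its square, and normalize.

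Let $R$ run through the powers of two above a large $R_0$, and $z$ through $4\pi\mathbb Z^d\cap R[-3,-2]^d$. The functions $R^{d/2}\varphi(Rs-z)$ are orthonormal, and there are $\asymp R^d$ of them for each $R$. Dividing their Fourier transforms by $M$, we obtain real functions
$$a_{R,z}(s)=R^{d+1/2}\vartheta_R(Rs-z),$$
where the $\vartheta_R$ form a bounded set of Schwartz functions. By (5.2) the $Ta_{R,z}$ are orthonormal. Moreover, $\|a_{R,z}\|_1\lesssim R^{1/2}$.

It remains to localize to the cube. Let $\chi$ be smooth, supported in $[-5,0]^d$ and equal to $1$ on $[-4,-1]^d$. Put $f_{R,z}=T(\chi a_{R,z})$ and $b_{R,z}=(1-\chi)a_{R,z}$. On the support of $1-\chi$ we have $|Rs-z|\gtrsim R(1+|s|)$. So for every $N$,
$$|\hat b_{R,z}(\xi)|\le C_NR^{-N}(1+|\xi|)^{-N}.$$
For two indices with $R\le R'$, dropping subscripts,
$$\langle f,f'\rangle-\langle Ta,Ta'\rangle=-\langle Tb,Ta'\rangle-\langle f,Tb'\rangle=\mathcal O(R'^{-2d-1}).$$
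For the first term we used that $\hat a'$ vanishes for $|\xi|<R'$. There are $\mathcal O(R'^{2d})$ such pairs for each $R'$. Thus, for $R_0$ large, the Gram matrix of the $f_{R,z}$ differs from the identity by a matrix whose entries have absolute sum at most $1/4$.

List these functions as $f_1,f_2,\dots$ by increasing $R$, so that $\|f_l\|_{H_d}\lesssim l^{1/(2d)}$. Gram–Schmidt orthogonalization gives $h_l=f_l-\sum_{j<l}c_{lj}f_j$. The inverse of each leading section of the Gram matrix has norm at most $4/3$ on $l_1$, so $\sum_j|c_{lj}|\le1/3$. Therefore $\|h_l\|^2\ge3/4-1/12$ and $\|h_l\|_{H_d}\lesssim l^{1/(2d)}$. □

Combined with Theorem 2.1, this recovers the result of [17] that the exponent $1/2+1/(2d)$ in (5.1) is optimal. It then remains optimal in $\mathcal L_2(w\,dx)$ for every integrable $w\ge1$, because that norm is larger. The capacity, in contrast, depends on $w$.

**Theorem 5.2** *Let $d\ge2$ and consider $H_d$ in $\mathcal L_2([0,1]^d,w\,dx)$, where $w\ge1$ is integrable.*

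*(i) For every such $w$, $2\le cap(H_d)\le2d$.*

*(ii) If $w$ is bounded, then $H_d$ has property $(O_d)$.*

*(iii) For some such $w$, $cap(H_d)=2$.*

**Proof.** (i) The upper bound follows from (5.1). For the lower bound, normalize the measure and compose the Haar system with the distribution function of $x_1$. This gives an orthonormal sequence whose $j$-th element has $H_d$-variation $\mathcal O(\sqrt j)$.

(ii) This follows from Theorems 5.1 and 4.1, since $(2d)^*=d$ for $d\ge2$.

(iii) We apply Lemma 3.5, starting from Lebesgue measure $\nu_1$. Suppose that $\nu_l$ has a bounded density, and let $n=2^l$. Lemma 3.4, applied to $\nu_l$ normalized, gives points $x_1,\dots,x_n$, which we may take distinct and interior. Let $\mu_l$ be the uniform probability measure on the cubes $x_i+[-\epsilon,\epsilon]^d$, with $\epsilon$ so small that they are disjoint and lie in $[0,1]^d$. Let $Q_l$ average over each of them.

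Regard $f\in conv(H_d\cup-H_d)$ as a function on $\mathbb R^d$. A translation by $z\in[-\epsilon,\epsilon]^d$ changes each half-space only within a slab of width $\mathcal O(\epsilon)$. So for small $\epsilon$,
$$\|f-f(\cdot+z)\|_{\nu_l}\le\zeta_n\qquad\text{for all such }f\text{ and }z.$$
The inequalities of Lemma 3.4 hold for every translate of $f$. They also hold for the average $\bar f$ of these translates, which is a bounded pointwise limit of Riemann sums.

The empirical norm of $\bar f$ equals $\|Q_lf\|_{\mu_l}$. The mean square of the empirical norms of the translates equals $\|f\|_{\mu_l}^2$. Hence (3.1) holds with $\eta_l=\zeta_n$. The limit measure has an integrable density $w\ge1$, and Lemma 3.5 gives $o_k(H_d)\lessapprox k^{-1/2}$. □

By dominated convergence, $H_d$ lies in the closure of the set of perceptrons with any bounded sigmoidal activation. The lower bounds on capacity in this section therefore hold for all such perceptrons.

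Thus for Lebesgue measure Theorem 2.1 yields the exact exponent of approximation by Heaviside perceptrons. For the density in (iii) that exponent is the same, yet no orthogonal set makes Theorem 2.1 yield more than $\alpha\le1$, whatever the dimension. We do not know whether the value $d$ in (ii) is attained by a bounded density, since the extremal renorming in Theorem 4.2 is not constructed as a multiplication operator.

# Bibliography

[1] Barron, A.R.: Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. on Information Theory* 39, pp. 930–945, 1993.

[2] Batson, J., Spielman, D.A., and Srivastava, N.: Twice-Ramanujan sparsifiers. *Proc. STOC'09*, pp. 255–262, 2009.

[3] Boucheron, S., Bousquet, O., and Lugosi, G.: Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, pp. 323–375, 2005.

[4] Bourgain, J., and Tzafriri, L.: Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. of Mathematics* 57, pp. 137–224, 1987.

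[5] Gluskin, E.D.: The diameter of the Minkowski compactum is roughly equal to $n$. *Functional Analysis and Its Applications* 15, pp. 57–58, 1981.

[6] Haussler, D.: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. of Combinatorial Theory A* 69, pp. 217–232, 1995.

[7] Jones, L.K.: A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics* 20, pp. 608–613, 1992.

[8] Kůrková, V., and Sanguineti, M.: Tight bounds on rates of variable-basis approximation via estimates of covering numbers. Technical Report 865, Institute of Computer Science, Prague, 2001.

[9] Kůrková, V., and Sanguineti, M.: Comparison of worst case errors in linear and neural network approximation. *IEEE Trans. on Information Theory* 48, pp. 264–275, 2002.

[10] Kůrková, V., and Sanguineti, M.: Estimates of covering numbers of convex sets with slowly decaying orthogonal subsets. *Discrete Applied Mathematics* 155, pp. 1930–1942, 2007.

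[11] Makovoz, Y.: Random approximants and neural networks. *J. of Approximation Theory* 85, pp. 98–109, 1996.

[12] Matoušek, J.: *Geometric Discrepancy*. Springer-Verlag, Berlin, 1999.

[13] Novak, E.: Quadrature and widths. *J. of Approximation Theory* 47, pp. 195–202, 1986.

[14] Pisier, G.: Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, Palaiseau, 1980–81.

[15] Rudelson, M., and Vershynin, R.: On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics* 61, pp. 1025–1045, 2008.

[16] Schapire, R.E., Freund, Y., Bartlett, P., and Lee, W.S.: Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics* 26, pp. 1651–1686, 1998.

[17] Siegel, J.W., and Xu, J.: Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics* 24, pp. 481–537, 2024.

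[18] Srebro, N., Sridharan, K., and Tewari, A.: Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems* 23, 2010.

[19] Youssef, P.: A note on column subset selection. *International Mathematics Research Notices*, 2014; arXiv:1212.0976.
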